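# The Number of Local Maxima of a Sum of Linear Fractional Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many strict local maxima a sum of $m$ linear fractional functions (SOLF) can have on a polytope that is defined by $n$ linear constraints and on which no denominator vanishes. In every fixed dimension $d\ge2$, for $m\ge2$ and $n\ge2d$, the worst case is $\Theta(m^{\lceil d/2\rceil}(m+n)^{\lfloor d/2\rfloor})$. In 2-D, we show that the answer depends on the precision of the constraints. If they have $L$-bit integer coefficients, and the fractional functions have arbitrary real coefficients, then there are $O(n\sqrt m+m^{10}L)$ strict local maxima. The worst case is $\Theta(n\sqrt m)$ for $2\log_2n\le L\le n/m^{10}$, but $\Theta(m(m+n))$ for $L\ge n$. The main tool is a Turán-type inequality, with exponent $O(\sqrt m)$, for the growth of such sums away from a parabola. All the results are unconditional.

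## 1 Introduction

An instance of the sum of linear fractional functions (SOLF) problem asks for

$$\max_{x\in S} f(x),\qquad f(x)=\sum_{i=1}^m\frac{n_i(x)}{d_i(x)}.$$

Here $n_i$ and $d_i$ are real affine functions on $R^d$, the nonempty domain $S$ is given by at most $n$ linear constraints, and no $d_i$ vanishes on $S$. The terms of $f$ are called *ratios*. We assume that $d$ is fixed and $S$ is bounded. A point $p\in S$ is a *strict local maximum* if $f(p')<f(p)$ for all other points $p'\in S$ near $p$.

Low-dimensional instances with many ratios occur in computing minimum-area hulls [2], in layered manufacturing [10], and in finding optimal penetrations [4]. Falk and Palocsay [6] gave an iterative algorithm for the problem. Chen, Daescu, Dai, Katoh, Wu, and Xu [4] lowered the cost of one of its iterations in 2-D from $O(m(m+n))$ to $O((m+n)\log(m+n))$. They contrast this method with the root-finding approach, which computes all critical points, and they note that its polynomial system can have $O(m^d)$ roots.

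That estimate concerns the interior of $S$. A method that examines every local optimum must also search the lower-dimensional faces. This raises the following problem.

**Problem 1** *Determine the largest number $N_d(m,n)$ of strict local maxima of a SOLF instance. In 2-D, determine also the largest number $N(m,n,L)$ when the constraints have integer coefficients of absolute value less than $2^L$. In both cases the coefficients of the ratios are arbitrary reals.*

Some information follows from earlier work. Matsui [11] proved that two ratios already make the problem NP-hard when $d$ is part of the input. Milnor's bound [13] and the Upper Bound Theorem [12] bound $N_d(m,n)$ face by face. On a single interval, zero estimates are known for much more general sums [3]. In 2-D, counting face by face gives $O(m^2+mn)$, while the obvious examples give only $\Omega(m^2+n)$. The question is whether the same $m$ ratios, which have only $O(m)$ parameters, can oscillate $\Omega(m)$ times on every edge of a convex polygon. We know of no earlier answer.

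We show that they can, and deduce that

$$N_d(m,n)=\Theta\big(m^{\lceil d/2\rceil}(m+n)^{\lfloor d/2\rfloor}\big)$$

for fixed $d\ge2$, $m\ge2$, and $n\ge2d$ (Theorem 3.3). Hence every method that visits all local optima needs $\Omega(m(m+n))$ time in the worst case in 2-D. The near-linear bound of [4] for one iteration has no counterpart for such methods. This is not a time lower bound for algorithms that compute only the global optimum.

Our 2-D example has exponentially large coordinates. Our main result is that this is unavoidable when $n$ is large compared with $m$. For $m\ge2$, $n\ge4$, and $L\ge2\log_2n$, we prove (Theorem 5.4)

$$\Omega\big(m^2+n\sqrt m+m\min\{n,L\}\big)\ \le\ N(m,n,L)\ \le\ O\big(n\sqrt m+m^{10}L\big).$$

Thus, for such $L$, the worst case is $\Theta(n\sqrt m)$ when $L\le n/m^{10}$ and $\Theta(m(m+n))$ when $L\ge n$.

The square root comes from a growth theorem (Theorem 4.1). It says that a sum of $m$ reciprocals of affine functions, with distant poles, grows away from a parabola no faster than a polynomial of degree $O(\sqrt m)$. It is in the spirit of the Turán–Nazarov inequality for exponential sums [14], whose exponent is linear in the number of terms. Its closest algebraic relative is the fact that the $k$-th power of a nondegenerate ternary quadratic form has border rank $\binom{k+2}2$. The lower bound there is due to Reznick [15] and the equality to Flavi [7]. We do not use these results in the proofs.

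## 2 Instances with Many Local Maxima in 2-D.

In this section, we construct instances with $\Omega(mn)$ strict local maxima, and instances with $\Omega(n\sqrt m)$ of them whose constraints have $O(\log n)$ bits. We first show that it is enough to control signs.

### 2.1 From Signs to Local Maxima.

**Lemma 2.1** *Let $F$ be continuous on a polytope $S$, and suppose that $\{x\in S:F(x)>0\}$ has at least $K$ connected components. If a continuous function $f$ is uniformly close enough to $F$, then $f(x)+a\cdot x$ has at least $K$ strict local maxima on $S$ for some vector $a$.*

**Proof.** Take $K$ components $O_1,\dots,O_K$. They are open in $S$, and $F=0$ on $\overline{O_i}\setminus O_i$. If $f-F$ and $a$ are small, then the maximum of $f(x)+a\cdot x$ over $\overline{O_i}$ is attained only in $O_i$.

This maximum is a convex function of $a$, and every maximizer is a subgradient of it. Convex functions are differentiable almost everywhere. Hence some small $a$ makes the maximizer unique for every $i$. These $K$ points are strict local maxima. $\square$

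The linear term costs one ratio. For example, let $p$ be a polynomial of degree $m-2$ with $p(0)>0$ and with $m-2$ distinct roots in $(0,1)$. Then $p(x)/\prod_{j=1}^{m-1}(x+j)$ is a sum of $m-1$ ratios. Lemma 2.1 on $[0,1]$ gives

$$N_1(m,2)\ge\lfloor m/2\rfloor\qquad(m\ge2).\tag{1}$$

We also use *products* of instances. If $f_1$ and $f_2$ have $K_1$ and $K_2$ strict local maxima on $S_1$ and $S_2$, then $f_1(x)+f_2(x')$ has $K_1K_2$ of them on $S_1\times S_2$. The numbers of variables, ratios, and constraints add up.

### 2.2 A Self-Similar Polygon.

**Lemma 2.2** *For $m\ge2$ and $n\ge3$, we have $N(m,n,6n)\ge n(m/24-2)$.*

**Proof.** Let $S$ be the polygon with vertices $(t,2t^2)$ for $t=1,8,\dots,8^{n-1}$. The edge from abscissa $t$ to abscissa $8t$ lies on the line $y=18tx-16t^2$. All $n$ edge lines have integer coefficients of absolute value less than $2^{6n}$.

Put $r=m-1$ and $\delta=1/(4r)$, and let

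$$F(x,y)=\sum_{j=0}^{r-1}\frac{(-1)^j\binom{r-1}j}{y+2j\delta x+j^2\delta^2}.$$

On $S$ we have $x\ge1$ and $y\ge2x^2$. Let $\zeta=x+\mathrm i\sqrt{y-x^2}$. The $j$-th denominator equals $|\zeta+j\delta|^2$, so it is positive. Taking imaginary parts in the partial fraction expansion

$$\sum_{j=0}^{r-1}\frac{(-1)^j\binom{r-1}j}{\zeta+j\delta}=\frac{(r-1)!\,\delta^{r-1}}{\prod_{j=0}^{r-1}(\zeta+j\delta)}$$

shows that $F$ has the sign of $\sin\Theta$, where

$$\Theta=\sum_{j=0}^{r-1}\arctan\frac{\sqrt{y-x^2}}{x+j\delta}.$$

At each vertex, $\Theta\le r\pi/4$. Now cut $S$ into $n$ pieces by the lines $x=2t$, for $t=1,8,\dots,8^{n-2}$. On such a cut, $y\ge20t^2$ and $x+j\delta\le9t/4$. Each term of $\Theta$ is then at least $\arctan(16/9)>\pi/3$. Hence $\Theta>r\pi/3$ on every cut.

Let $l$ be an integer with $r/8\le l\le r/6-1/2$. There are at least $m/24-2$ such integers. Each piece is convex, contains a vertex of $S$, and touches a cut. It therefore contains a point with $\Theta=(2l+\frac12)\pi$. On the component of $\{F>0\}$ through this point we have $2l\pi<\Theta<(2l+1)\pi\le r\pi/3$, so the component meets no cut.

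Thus different choices of the piece and of $l$ give different components. Lemma 2.1 completes the proof. $\square$

### 2.3 A Polygon with Small Coefficients.

**Lemma 2.3** *For $m\ge2$, $n\ge3$, and $L\ge2\log_2n$, we have $N(m,n,L)=\Omega(n\sqrt m)$.*

**Proof.** Let $S$ have the vertices $(i,i^2)$, $0\le i<n$. Its edge lines have integer coefficients of absolute value less than $n^2$. The function

$$x-\frac{x+y}{x+1}=\frac{x^2-y}{x+1}$$

attains its maximum on $S$ exactly at the $n$ vertices. This settles the case $m<16$.

For $m\ge16$, let $h$ be the largest integer with $\binom{4h+2}2\le m-1$, so that $h=\Theta(\sqrt m)$. Let

$$F=-\prod_{l=1}^{2h}\Big(y-x^2-\frac l{8h}\Big).$$

Then $F>0$ exactly when $y-x^2$ lies in one of $h$ disjoint open subintervals of $(0,\frac14)$. We have $y-x^2=0$ at the vertices, and $y-x^2\ge\frac14$ on the cuts $x=i+\frac12$. As in Lemma 2.2, the set $\{F>0\}$ has at least $hn$ components.

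It remains to approximate $F$. Consider the $\binom{4h+2}2$ ratios $1/(1-\eta(ix+jy))$ with $i,j\ge0$ and $i+j\le4h$. Take their forward difference of order $(i,j)$ in the two indices, at $(0,0)$, and divide it by $\eta^{i+j}$. As $\eta\to0$, this tends to $(i+j)!\,x^iy^j$ uniformly on compact sets. Since $F$ has degree $4h$, it is a uniform limit of sums of $m-1$ ratios, and Lemma 2.1 applies. $\square$

## 3 The Number of Local Maxima in Any Fixed Dimension.

In this section, we determine the order of $N_d(m,n)$. The upper bound is the standard count over the faces.

**Lemma 3.1** *The relative interior of a $j$-dimensional face of $S$ contains $O(m^j)$ strict local maxima. Consequently, $N_d(m,n)=O(m^{\lceil d/2\rceil}(m+n)^{\lfloor d/2\rfloor})$.*

**Proof.** Let $j\ge1$ and $Q=\prod_id_i$, and restrict $f$ to the affine hull of the face. Where $Q\neq0$, its critical points are the common zeros of the $j$ polynomials $Q^2\,\partial f/\partial x_l$, which have degree less than $2m$.

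A real algebraic set is locally connected by piecewise smooth paths, and $f$ is constant along any such path of critical points. So a strict local maximum is an isolated common zero. By Milnor's bound [13], a set in $R^j$ defined by equations of degree at most $D$ has at most $D(2D-1)^{j-1}$ components. This gives the first claim.

There are $O(n^{d-j})$ faces of dimension $j$, and $O(n^{\lfloor d/2\rfloor})$ faces in all [12]. Use the first estimate for $j>\lceil d/2\rceil$ and the second for the other $j$. $\square$

Products of the instances of Section 2 match this bound when $m$ is large. For bounded $m$ we use a deformed product in the manner of Amenta and Ziegler [1], arranged so that its planar shadow touches a parabola at many points. A quadratic objective is used to force discrete choices in a similar way in [11].

**Lemma 3.2** *For $k\ge1$ and $K\ge2$, we have $N_{2k}(2,k(2K+3))\ge K^k$.*

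**Proof.** The variables are $u_j,v_j$ for $1\le j\le k$. Put $u_0=v_0=0$, $\theta=1/(16K)$, and $w_j=u_j-\theta u_{j-1}$. For each $j$, impose $1\le w_j\le K$, $v_j\le4K^2$, and

$$v_j\ge\theta^2v_{j-1}+2au_j-a^2+\tfrac34|w_j-a|\qquad(a=1,\dots,K).$$

These are $2K+3$ linear constraints. They give $1\le u_j<2K$, and hence $0\le2\theta u_{j-1}<\frac14$. With $e_j=v_j-u_j^2$ and $\delta=w_j-a$, the displayed constraint reads

$$e_j\ge\theta^2e_{j-1}+\big(\tfrac34|\delta|-\delta^2-2\theta u_{j-1}\delta\big).$$

The bracket is positive for $0<|\delta|\le\frac12$, zero for $\delta=0$, and negative for $|\delta|\ge1$.

Taking $a$ nearest to $w_j$, we see that every $e_j\ge0$, so the domain is bounded. We also see that $e_k=0$ forces all $w_j$ to be integers and all $e_j$ to vanish. Conversely, all $K^k$ points with $w_j\in\{1,\dots,K\}$ and $e_j=0$ are feasible. They are exactly the global maxima of $u_k-v_k/u_k=-e_k/u_k$. $\square$

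**Theorem 3.3** *For every fixed $d\ge2$, and all $m\ge2$ and $n\ge2d$,*

$$N_d(m,n)=\Theta\big(m^{\lceil d/2\rceil}(m+n)^{\lfloor d/2\rfloor}\big).$$

**Proof.** Let $k=\lfloor d/2\rfloor$. By Lemma 3.1, it suffices to prove the lower bounds $\Omega(m^d)$ and $\Omega(m^{d-k}n^k)$.

The first is trivial for bounded $m$. Otherwise it follows from a product of $d$ copies of (1), each with $\lfloor m/d\rfloor$ ratios. It implies the second when $n$ is bounded.

Now let $n$ be large. If $m$ is also large, take a product of $k$ instances from Lemma 2.2, each with $\lfloor m/d\rfloor$ ratios and $\lfloor n/d\rfloor$ constraints. When $d$ is odd, include one more factor from (1), also with $\lfloor m/d\rfloor$ ratios.

If $m$ is bounded, use Lemma 3.2 with $K=\Theta(n)$. When $d$ is odd, add a variable $z\in[0,1]$ and replace the first ratio $u_k$ by $u_k-z$. $\square$

## 4 Growth Theorem for Sums of Ratios near a Parabola.

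In this section, we prove the inequality that produces the factor $\sqrt m$. All variables are complex, and $\|g\|_A$ denotes the maximum of $|g|$ on $A$. We use the tubes and bidiscs

$$U(r,\lambda)=\{(x,y):|x|\le r,\ |y-x^2|\le\lambda^2\},\qquad\Delta(r,\lambda)=\{(x,\tau):|x|\le r,\ |\tau|\le\lambda\}.$$

**Theorem 4.1** *Let $g=\sum_{i=1}^Mc_i/(1+\alpha_ix+\beta_iy)$, where $|\alpha_i|,|\beta_i|<10^{-5}$, and let $J=\lfloor\sqrt{2M}\rfloor$. Then, for $0<\lambda\le1$,*

$$\|g\|_{U(1,1)}\le6\,(1632/\lambda)^{2J}\,\|g\|_{U(16,\lambda)}.\tag{2}$$

The idea is to describe each pole line by its two intersections with the parabola $y=x^2$. This turns $g$ into a function of comparable size in which each term has separated variables. After multiplication by a polynomial of degree $O(\sqrt M)$, that function satisfies a power of the wave equation, which controls its growth.

**Proof.** By continuity, we may assume that every $\beta_i\ne0$. Write $\alpha_i=-(a_i+b_i)$ and $\beta_i=a_ib_i$. Then $0<|a_i|,|b_i|<1/100$. With $q=y-x^2$, the $i$-th denominator is $(1-a_ix)(1-b_ix)+a_ib_iq$. Hence

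$$g(x,x^2+q)=\sum_{j\ge0}g_j(x)q^j,\qquad g_j(x)=\sum_i\frac{c_i(-a_ib_i)^j}{\big((1-a_ix)(1-b_ix)\big)^{j+1}}.\tag{3}$$

For $|s|,|t|<100$, define

$$\Phi(s,t)=\frac12\sum_ic_i\left(\frac1{(1-a_is)(1-b_it)}+\frac1{(1-b_is)(1-a_it)}\right),$$

and put $\Psi(x,\tau)=\Phi(x+\tau,x-\tau)$. The function $\Psi$ is even in $\tau$. Under this substitution, $\partial_\tau^2=\partial_x^2-4\partial_s\partial_t$.

*Step 1: Bounding $g$ by $\Psi$.* Expanding in geometric series and comparing with (3) gives, for $|x|,|\sigma|\le1$,

$$g(x,x^2+\sigma^2)=\frac1{2\pi}\int_0^{2\pi}\Phi(x+\sigma e^{\mathrm i\theta},\,x-\sigma e^{-\mathrm i\theta})\,d\theta.$$

The integrand is $\Psi(x+\mathrm i\sigma\sin\theta,\ \sigma\cos\theta)$. Therefore

$$\|g\|_{U(1,1)}\le\|\Psi\|_{\Delta(2,2)}.\tag{4}$$

*Step 2: Bounding $\Psi$ by $g$.* By (3), we have $(\partial_s\partial_t)^j\Phi(x,x)=(-1)^j(j!)^2g_j(x)$. Hence

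$$\partial_\tau^{2k}\Psi(x,0)=\sum_{j=0}^k\binom kj4^j(j!)^2\,g_j^{(2k-2j)}(x).$$

Let $E=\|g\|_{U(16,\lambda)}$ and $|x|\le15$. Cauchy's estimate, with radius $\lambda$ in $x$ and radius $\lambda^2$ in $q$, gives $|g_j^{(l)}(x)|\le E\,l!\,\lambda^{-l-2j}$. Since $4^j(j!)^2\le(2j+1)!$ and $\binom kj\le\binom{2k}{2j}$, we obtain

$$\frac{|\partial_\tau^{2k}\Psi(x,0)|}{(2k)!}\le E\lambda^{-2k}\sum_{j=0}^k(2j+1)\frac{\binom kj}{\binom{2k}{2j}}\le E\lambda^{-2k}(k+1)^2.$$

Now sum the Taylor series in $\tau$. As $\sum_k(k+1)^24^{-k}<3$, this gives

$$\|\Psi\|_{\Delta(15,\lambda/2)}\le3\,\|g\|_{U(16,\lambda)}.\tag{5}$$

*Step 3: A differential equation of order $2J$.* Since $(J+1)^2>2M$, some nonzero polynomial $p(s,t)$, of degree at most $J$ in each variable, vanishes at all the points $(1/a_i,1/b_i)$ and $(1/b_i,1/a_i)$.

If $p(1/a,1/b)=0$, then splitting $p(s,t)$ into $p(s,t)-p(1/a,t)$ and $p(1/a,t)$ gives

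$$\frac{p(s,t)}{(1-as)(1-bt)}=\frac{p_1(s,t)}{1-bt}+\frac{p_2(t)}{1-as},$$

where $p_1,p_2$ are polynomials with $\deg_sp_1<J$ and $\deg p_2<J$. The operator $(\partial_s\partial_t)^J$ annihilates both terms. Thus, with $\hat p(x,\tau)=p(x+\tau,x-\tau)$, the function $B=\hat p\,\Psi$ satisfies

$$(\partial_\tau^2-\partial_x^2)^JB=0.$$

*Step 4: The growth of $B$.* Let $\sum_l\omega_{k,l}z^l$ be the remainder of $z^k$ modulo $(z^2-1)^J$. Only indices $l\le\min\{k,2J-1\}$ occur. We claim that $\sum_l|\omega_{k,l}|\le2^k$.

This is clear for $k<2J$. For $k\ge2J$, the quotient is

$$\sum_{i=0}^{\lfloor k/2\rfloor-J}\binom{J+i-1}iz^{k-2J-2i},$$

whose coefficients add up to $\binom{\lfloor k/2\rfloor}J\le2^{k/2}$. Up to sign, the remainder consists of the lower terms of the product of this quotient with $(z^2-1)^J$. So $\sum_l|\omega_{k,l}|\le2^J2^{k/2}\le2^k$, as claimed.

Homogenizing this division and using Step 3, we get

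$$\partial_\tau^kB=\sum_l\omega_{k,l}\,\partial_x^{k-l}\partial_\tau^lB.$$

For $|x|\le3$, apply Cauchy's estimate to each term, with radius $12$ in $x$ and radius $\lambda/2$ in $\tau$. This yields

$$\frac{|\partial_\tau^kB(x,0)|}{k!}\le2^k\,12^{-k}\,(24/\lambda)^{2J}\,\|B\|_{\Delta(15,\lambda/2)}.$$

Summing the Taylor series for $|\tau|\le3$, we obtain

$$\|B\|_{\Delta(3,3)}\le2\,(24/\lambda)^{2J}\,\|B\|_{\Delta(15,\lambda/2)}.\tag{6}$$

*Step 5: Dividing by $\hat p$.* This step is a standard division argument. Let $z_0\in\Delta(2,2)$, and let $\mu>0$ be the geometric mean of $|\hat p|$ on the torus with center $z_0$ and both radii $1$. Since $\log|\Psi|$ is subharmonic in each variable,

$$\mu\,|\Psi(z_0)|\le\|B\|_{\Delta(3,3)}.$$

Mahler's inequality [9] concerns a polynomial whose degrees in its two variables are $D_1$ and $D_2$. It states that the absolute values of the coefficients add up to at most $2^{D_1+D_2}$ times the geometric mean of the modulus on the unit torus. Apply it to $\hat p(z_0+\cdot)$, which has total degree at most $2J$. We get

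$$\|\hat p\|_{\Delta(15,\lambda/2)}\le2^{4J}\,17^{2J}\mu=68^{2J}\mu.$$

Together with (6), these two estimates give

$$|\Psi(z_0)|\le2\,(1632/\lambda)^{2J}\,\|\Psi\|_{\Delta(15,\lambda/2)}.$$

Combining this with (4) and (5) proves (2). $\square$

The order of the exponent is best possible. Indeed, the proof of Lemma 2.3 expresses $(y-x^2)^k$ as a limit of such sums with $O(k^2)$ terms.

**Corollary 4.2** *Let $f$ be a sum of $m$ ratios whose denominators are as in Theorem 4.1. Then (2) holds for $g=f_x$, with $J=\lfloor2\sqrt m\rfloor$.*

**Proof.** The derivative of $n_i/d_i$ is a linear combination of $1/d_i$ and

$$\frac{n_i}{d_i^2}=\lim_{\eta\to0}\frac1\eta\Big(\frac1{d_i}-\frac1{d_i+\eta n_i}\Big).$$

The limit is uniform on $U(16,1)$. Apply Theorem 4.1 with $M=2m$ and let $\eta\to0$. $\square$

## 5 Counting Local Maxima under Constraints of Bounded Precision.

In this section, we prove the upper bound on $N(m,n,L)$. A *turning point* of an edge is a point of its relative interior at which the derivative of $f$ along the edge changes sign. This derivative has the form $\sum_ic_i/d_i^2$ with constants $c_i$, so an edge has at most $2m-2$ turning points.

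We show that few edges have more than $5\sqrt m$ turning points. All such edges meet one algebraic curve determined by $f$. If there are many of them, then three meet a short arc of this curve. After rescaling, the arc is nearly a parabola, and Corollary 4.2 applies to the middle edge.

### 5.1 The Inflection Curve and Its Branches.

Let

$$H=f_y^2f_{xx}-2f_xf_yf_{xy}+f_x^2f_{yy}.$$

In this subsection and the next, we assume that $H\not\equiv0$. This assumption is removed in Subsection 5.3.

Suppose that an edge on the line $y=sx+b$ has at least two turning points, and put $\varphi(x)=f(x,sx+b)$. Where $\varphi'=0$, we have $f_x=-sf_y$, and hence $H=f_y^2\varphi''$. The values of $\varphi''$ at two consecutive zeros of $\varphi'$ have a nonpositive product. Therefore *$H$ vanishes somewhere in the relative interior of the edge*.

With $Q=\prod_id_i$, the function $Q^7H$ is a nonzero polynomial of degree $O(m)$. Let $P$ be the product of its distinct irreducible real factors that involve $y$. Let $\Sigma_0$ be the set of complex numbers consisting of:

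- the number $0$;
- the roots of the factors of $Q^7H$ that do not involve $y$;
- the roots of the leading coefficient and of the discriminant of $P$ with respect to $y$, if $P$ is not constant.

Then $|\Sigma_0|=O(m^2)$. Over a disc that avoids $\Sigma_0$, the curve $P=0$ consists of $O(m)$ disjoint graphs of holomorphic functions $\psi$, on which $P_y\ne0$. We call these functions *branches*. A branch that is real at one point of a real interval in the disc is real on the whole interval, because the roots of $P(x,\cdot)$ are simple.

For a branch $\psi$, define $T_j(x)$ and $V_j(x)$, $0\le j<2m$, by

$$(Q^2f_y)(x,\psi(x)+q)=\sum_jV_j(x)q^j,$$

$$(Q^2f_x)(x,\psi(x)+q)=\sum_j\big(T_j(x)-\psi'(x)V_j(x)\big)q^j.\tag{7}$$

Thus the $T_j$ are the coefficients of $Q^2(f_x+\psi'f_y)$. The *auxiliary functions* of $\psi$ are $\psi''$, the $d_i(x,\psi(x))$, the $T_j$, and the $V_j$.

**Lemma 5.1** *There is a set $\Sigma\supseteq\Sigma_0$ of $O(m^3)$ complex numbers with the following property. If the disc $|x-x_1|<\rho$ avoids $\Sigma$, then every auxiliary function $h$ of every branch over it either vanishes identically, or has no zero and satisfies $|h'/h|=O(m^2/\rho)$ for $|x-x_1|\le\rho/2$.*

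**Proof.** By implicit differentiation, every auxiliary function has the form $A(x,\psi)/P_y(x,\psi)^3$. Here $A$ is one of $O(m)$ polynomials of degree $O(m)$, which do not depend on the branch.

For each $A$, and each irreducible complex factor $P_1$ of $P$ that does not divide $A$, add to $\Sigma_0$ the abscissas of the common zeros of $A$ and $P_1$. By Bézout's theorem, this adds $O(m^2)$ numbers for each $A$. Call the resulting set $\Sigma$.

Each branch lies on a single curve $P_1=0$. So over a disc that avoids $\Sigma$, the function $h$ is identically zero or has no zero. Apply Bézout's theorem to $P_1$ and $A-wP_y^3$. It shows that a nonconstant $h$ takes each value $w$ at no more than $D=O(m^2)$ points.

Consequently, the image of $\log h$ contains no disc of radius greater than $\pi D$, since such a disc contains $D+1$ points congruent modulo $2\pi\mathrm i$. By the Bloch–Landau theorem [5, Chapter XII], the image of a disc with center $x$ and radius $r$ under a holomorphic function $u$ contains a disc of radius $c\,r|u'(x)|$, where $c>0$ is absolute. Take $u=\log h$ and $r=\rho/2$. $\square$

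### 5.2 Three Edges along a Short Arc.

We use a small absolute constant $\lambda>0$, and a constant $c_1>0$ that is sufficiently small in terms of $\lambda$. Set

$$\epsilon=c_1/m^2,\qquad\gamma=\epsilon^{3/2}/m^2.$$

Thus $\gamma$ has order $m^{-5}$. For real $x$, let $\rho(x)$ be the distance from $x$ to the set $\operatorname{Re}\Sigma$ of real parts of $\Sigma$. A closed interval $I$ is *short* if $0<|I|\le\gamma\min_I\rho$.

**Lemma 5.2** *Suppose that one real branch over a short interval $I$ meets the relative interiors of three different edges of the lower boundary of $S$. Then the middle one of these edges has at most $1.01\,(4\sqrt m+1)$ turning points.*

**Proof.** In this proof, the constants in $O(\cdot)$ do not depend on $\lambda$ or $c_1$.

*Step 1: Rescaling.* Let $\psi$ be the branch, let $x_-<x_0<x_+$ be the abscissas of the three meeting points, and let the middle edge lie on $y=sx+b$. This edge projects into $[x_-,x_+]\subseteq I$.

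By convexity of $S$, the chord of $\psi$ over $[x_-,x_0]$ has slope less than $s$, and its chord over $[x_0,x_+]$ has slope greater than $s$. Hence $\psi'(x_1)=s$ for some $x_1\in I$, and $\psi''\not\equiv0$. The branch extends to the disc $|x-x_1|<\rho(x_1)$, where $\psi''$ has no zero by Lemma 5.1.

Put $\Lambda=\epsilon\rho(x_1)/m^2$, and introduce the affine coordinates

$$X=\frac{x-x_1}\Lambda,\qquad Y=\frac{y-sx-b}{\Lambda^2\psi''(x_1)/2}.$$

The middle edge now lies on $Y=0$, within $|X|\le|I|/\Lambda\le\sqrt\epsilon\le\lambda$. By Lemma 5.1, on the complex disc $|X|\le16$, every auxiliary function equals $1+O(\epsilon)$ times its value at $X=0$.

Write the branch as $Y=\chi(X)$. Then $\chi''=2+O(\epsilon)$ and $\chi'(0)=0$. Also, $\chi$ vanishes at the point corresponding to $x_0$, where $|X|\le\sqrt\epsilon$. Therefore

$$\chi(X)=X^2+O(\epsilon),\qquad\chi'(X)=2X+O(\epsilon)\qquad(|X|\le16).\tag{8}$$

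*Step 2: The poles are distant.* Scale the numerator and denominator of each ratio so that $d_i(X,\chi(X))=1+O(\epsilon)$ for $|X|\le16$. If $d_i=\kappa_i+\alpha_iX+\beta_iY$, then the first two derivatives of this function at $0$ are $\alpha_i$ and $2\beta_i$. Both are $O(\epsilon)$ by Cauchy's estimate, and so $\kappa_i=1+O(\epsilon)$.

After one more scaling, $d_i=1+\alpha_iX+\beta_iY$ with $\alpha_i,\beta_i=O(\epsilon)$. Thus Corollary 4.2 applies in the coordinates $(X,Y)$. Moreover, $\frac12\le|Q^2|\le2$ on $U(16,1)$.

*Step 3: The line of the edge controls the tube.* Form the functions $T_j$ and $V_j$ in the new coordinates. They are constant multiples of the old ones, because $\partial_X+\chi'\partial_Y=\Lambda(\partial_x+\psi'\partial_y)$, while $\partial_Y$, $q$, and $Q$ are only rescaled. By (7),

$$G:=Q^2f_X=\sum_{j<2m}\big(T_j(X)-\chi'(X)V_j(X)\big)\big(Y-\chi(X)\big)^j.$$

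Let

$$W=\max_j\ \max\big\{|T_j(0)|\lambda^{2j},\ 2|V_j(0)|\lambda^{2j+1}\big\}.$$

On $U(16,\lambda)$, (8) gives $|Y-\chi(X)|^j\le(\lambda^2+O(\epsilon))^j\le2\lambda^{2j}$ for $j<2m$. Hence

$$\|G\|_{U(16,\lambda)}=O(mW/\lambda).$$

On the circle $|X|=\lambda$, (8) gives $\chi(X)^j=X^{2j}(1+O(m\epsilon/\lambda^2))$ and $\chi'(X)=2X(1+O(\epsilon/\lambda))$. It follows that

$$G(X,0)=\sum_{j<2m}\big(T_j(0)-2XV_j(0)\big)(-X^2)^j+O(m^2\epsilon W/\lambda^2).$$

The terms of this polynomial have distinct degrees. By Cauchy's estimate, its maximum modulus on the circle is at least $W$. For small $c_1$, the error term is at most $W/2$.

Put $u(X)=f_X(X,0)$. Since $\frac12\le|Q^2|\le2$, we have shown that

$$\|f_X\|_{U(16,\lambda)}\le O(m/\lambda)\max_{|X|\le\lambda}|u(X)|.$$

*Step 4: Counting zeros.* The disc $\{|X|\le1,\ Y=0\}$ lies in $U(1,1)$. Let $J=\lfloor2\sqrt m\rfloor$, and note that $m\le2^J$. Corollary 4.2 and Step 3 give

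$$\max_{|X|\le1}|u|\le(C/\lambda)^{2J+1}\max_{|X|\le\lambda}|u|$$

for an absolute constant $C$.

Suppose that the edge has $k\ge1$ turning points. Then $u\not\equiv0$, and $u$ has $k$ zeros $z$ with $|z|\le\lambda$. Each Blaschke factor $(X-z)/(1-\bar zX)$ has modulus $1$ on the unit circle, and modulus at most $3\lambda$ for $|X|\le\lambda$. Divide $u$ by these factors and apply the maximum principle. This gives

$$\max_{|X|\le\lambda}|u|\le(3\lambda)^k\max_{|X|\le1}|u|.$$

Combining the last two inequalities, we get

$$k\le(2J+1)\,\frac{\log(C/\lambda)}{\log(1/(3\lambda))}.$$

For a small enough absolute constant $\lambda$, the fraction is at most $1.01$. $\square$

### 5.3 The Number of Edges with Many Turning Points.

We now cover the $x$-axis by short intervals. Coverings of this kind, with logarithmically many pieces around each singular point, are familiar from Yomdin's analytic parametrizations [16].

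**Theorem 5.3** *Let $f$ be a sum of $m$ real ratios whose denominators do not vanish on a convex polygon $S$. Suppose that $S$ is defined by constraints with integer coefficients of absolute value less than $2^L$, where $L\ge1$. Then all but $O(m^9L)$ edges of $S$ have at most $5\sqrt m$ turning points.*

**Proof.** At most two edges are vertical. By symmetry, it suffices to treat the edges of the lower boundary.

First assume that $H\not\equiv0$. On each lower edge with more than $1.01(4\sqrt m+1)$ turning points, mark a zero of $H$ in its relative interior. We show that there are $O(m^9L)$ marks.

By Cramer's rule, the coordinates of the vertices are fractions whose numerators and denominators have absolute value less than $2^{2L+1}$. Hence $|x|<2^{2L+1}$ on $S$, and each lower edge has horizontal extent greater than $2^{-4L-2}$.

Discard the marks with $\rho(x)\le2^{-4L-3}$. There are at most two for each point of $\operatorname{Re}\Sigma$, and thus $O(m^3)$ in all. The remaining marks lie on $P=0$. Since $0\in\Sigma$, they satisfy

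$$2^{-4L-3}<\rho(x)<2^{2L+1}.$$

Split this part of the axis according to the nearest point of $\operatorname{Re}\Sigma$, the side of that point, and the value of $\lfloor\log_2\rho(x)\rfloor$. This gives $O(m^3L)$ intervals. Each is covered by $O(1/\gamma)=O(m^5)$ short intervals. Over a short interval there are $O(m)$ real branches, and each carries at most two marks by Lemma 5.2. The total is $O(m^9L)$.

Now let $f$ be arbitrary. If $m\le8$, then $2m-2\le5\sqrt m$ and there is nothing to prove. Otherwise, choose $x_*$ outside the projection of $S$, and consider

$$f+\eta\Big(y+\frac1{x-x_*}\Big).$$

This function has $m+2$ ratios. Its function $H$ is a cubic polynomial in $\eta$ with leading coefficient $2/(x-x_*)^3$, so $H\not\equiv0$ for small $\eta\neq0$. Sign changes persist under small perturbations, so the number of turning points does not decrease on any edge. Finally, $1.01(4\sqrt{m+2}+1)\le5\sqrt m$ for $m\ge9$. The first case therefore gives the theorem. $\square$

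**Theorem 5.4** *For $m\ge2$, $n\ge4$, and $L\ge2\log_2n$,*

$$\Omega\big(m^2+n\sqrt m+m\min\{n,L\}\big)\ \le\ N(m,n,L)\ \le\ O\big(n\sqrt m+m^{10}L\big).$$

*In this range, $N(m,n,L)=\Theta(n\sqrt m)$ if $L\le n/m^{10}$, and $N(m,n,L)=\Theta(m(m+n))$ if $L\ge n$.*

**Proof.** At most $n$ strict local maxima are vertices. By Lemma 3.1, there are $O(m^2)$ in the interior of $S$. Every other one is a turning point of an edge. By Theorem 5.3, the number of turning points is at most

$$5n\sqrt m+(2m-2)\cdot O(m^9L).$$

This proves the upper bound.

For the lower bound, a product of two copies of (1) gives $\Omega(m^2)$ on the unit square. Lemma 2.3 gives $\Omega(n\sqrt m)$. If $m\ge96$ and $L\ge18$, then Lemma 2.2 with $\min\{n,\lfloor L/6\rfloor\}$ constraints gives $\Omega(m\min\{n,L\})$. Otherwise this last term is $O(m+n)$, and it is covered by the first two.

The two tight estimates follow from these bounds and Lemma 3.1. $\square$

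The term $m\min\{n,L\}$ shows that, for large fixed $m$, the linear dependence on $L$ in the upper bound cannot be improved. We do not claim that the exponent $10$ is best possible. It remains open whether the lower bound in Theorem 5.4 gives the true order for all $m$, $n$, and $L$.

## References

[1] N. Amenta and G. M. Ziegler, *Deformed Products and Maximal Shadows of Polytopes*, in Advances in Discrete and Computational Geometry, Contemporary Mathematics 223, pp. 57-90, 1999.

[2] E. M. Arkin, Y.-J. Chiang, M. Held, J. S. B. Mitchell, V. Sacristan, S. S. Skiena, and T.-C. Yang, *On Minimum-Area Hulls*, Algorithmica, 21:119-136, 1998.

[3] G. Binyamini, A. Kiro, A. Logunov, D. Novikov, and D. Zakharov, *Estimating the Number of Real Zeros of Linear Combinations of Radicals of Polynomials*, arXiv:2609.02871, 2026.

[4] D. Z. Chen, O. Daescu, Y. Dai, N. Katoh, X. Wu, and J. Xu, *Optimizing the Sum of Linear Fractional Functions and Applications*, in Proc. 11th ACM-SIAM Symposium on Discrete Algorithms, 2000. See [8] for the journal version.

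[5] J. B. Conway, *Functions of One Complex Variable*, 2nd ed., Springer-Verlag, 1978.

[6] J. E. Falk and S. W. Palocsay, *Optimizing the Sum of Linear Fractional Functions*, in Recent Advances in Global Optimization, pp. 221-258, 1992.

[7] C. Flavi, *Border Rank of Powers of Ternary Quadratic Forms*, arXiv:2208.07921, 2022.

[8] D. Z. Chen, O. Daescu, Y. Dai, N. Katoh, X. Wu, and J. Xu, *Efficient Algorithms and Implementations for Optimizing the Sum of Linear Fractional Functions, with Applications*, Journal of Combinatorial Optimization, 9:69-90, 2005.

[9] K. Mahler, *On Some Inequalities for Polynomials in Several Variables*, Journal of the London Mathematical Society, 37:341-344, 1962.

[10] J. Majhi, R. Janardan, M. Smid, and P. Gupta, *On Some Geometric Optimization Problems in Layered Manufacturing*, in Proc. 5th Workshop on Algorithms and Data Structures, pp. 136-149, 1997.

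[11] T. Matsui, *NP-Hardness of Linear Multiplicative Programming and Related Problems*, Journal of Global Optimization, 9:113-119, 1996.

[12] P. McMullen, *The Maximum Numbers of Faces of a Convex Polytope*, Mathematika, 17:179-184, 1970.

[13] J. Milnor, *On the Betti Numbers of Real Varieties*, Proceedings of the American Mathematical Society, 15:275-280, 1964.

[14] F. L. Nazarov, *Local Estimates for Exponential Polynomials and Their Applications to Inequalities of the Uncertainty Principle Type*, St. Petersburg Mathematical Journal, 5:663-717, 1994.

[15] B. Reznick, *Sums of Even Powers of Real Linear Forms*, Memoirs of the American Mathematical Society, 96(463), 1992.

[16] Y. Yomdin, *Analytic Reparametrization of Semi-Algebraic Sets*, Journal of Complexity, 24:54-76, 2008.
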